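# Path-Following with Quadratic and Logarithmic Penalties: A Dimension-Free Asymptotic Rate without Nondegeneracy or Dual Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng's QLPPF algorithm for linear programming takes one undamped Newton step on a quadratic-logarithmic penalty function and then multiplies both penalty parameters by a factor $\alpha^k$. Tseng proved linear convergence at a data-dependent rate, assuming primal nondegeneracy, strict primal and dual feasibility, and a start near the path. We keep a starting condition and the full rank assumption, and otherwise assume only that the penalized problem has a solution. For any prescribed $\bar\alpha\in(2/3,1)$, an explicit rule that discards finitely many trial steps eventually takes $\alpha^k=\bar\alpha$ on every feasible problem, whatever its dimension. On a dual infeasible problem the same holds for $\bar\alpha>\sqrt{2/3}$, and the iterates converge to a best point among those of least constraint violation. Neither threshold can be lowered for the regular convergence that we establish. We also prove a global iteration bound whose dependence on the ratio of the penalty parameters is essentially optimal. Further results give an arbitrary positive start when all equality constraints are penalized, local superlinear convergence on feasible problems when the parameters are decoupled, and an extension to monotone linear complementarity problems with an interior point and a solution.

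**Key words.** linear program, penalty function, Newton step, degeneracy, infeasibility, rate of convergence

**AMS subject classifications.** 90C05, 90C33, 90C51

## 1. Introduction

Tseng [Tse93] and Setiono [Set93] studied a path-following method that penalizes equality constraints quadratically, with parameter $1/\epsilon$, and sign constraints logarithmically, with parameter $\gamma$. An iteration of Tseng's version, the QLPPF algorithm, is one full Newton step followed by multiplication of $\epsilon$ and $\gamma$ by a common factor $\alpha^k$. His main result [Tse93, Theorem 3.4] gives linear convergence for primal nondegenerate problems with primal and dual interior points. The factor it permits is at least $(\sqrt m/(1+\sqrt m))^{1/2}$, where $m$ is the number of sign constraints, and it depends on an unspecified constant of the data.

Later work gave explicit rates for related methods. Self-concordance [NeN94], applied to quadratically augmented barriers in [NeV04], is now the standard tool for short steps. Burke and Xu [BuX98] proved global linear convergence of a noninterior smoothing method, and Pougkakiotis and Gondzio [PoG21] obtained a polynomial bound for a regularized interior point method. The closest recent result is that of Dai, Diao, Liu, and Zhang [DDLZ26]. Under primal and dual strict feasibility, their smoothing Newton method needs $O(\sqrt m)$ steps per digit after an initial phase.

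Faster local rates have usually required a different step, such as a primal-dual predictor [YGTZ93] or a line search [WrJ99]. A full Newton step on a barrier function can leave its domain after a large parameter reduction [Wri95]. For infeasible problems, augmented Lagrangian methods find solutions of least violation [ChG16], [DaZ23], at rates measured in subproblem solutions. Barrier trajectories for this purpose were studied by Popov [Pop12].

We keep Tseng's Newton step and common factor, and change how the factor is selected. Suppose that the matrix $A$ below has full row rank, the penalized problem is solvable, and the first Newton step is short. All three conditions follow from the hypotheses of [Tse93, Theorem 3.4]. Our main result, Theorem 3.8, then gives the following.

1. Nondegeneracy and dual feasibility are unnecessary. If the dual constraints are inconsistent, the algorithm solves the problem obtained by their least squares correction.
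2. Reducing the parameters by a factor $\exp(L)$ takes $O(\sqrt\nu L)$ steps, for a fixed target rate. Here $\nu=m+(\epsilon/\gamma)\|x^*\|^2$ and $x^*$ is an optimal multiplier of least norm.
3. The factor $\alpha^k$ eventually equals any prescribed number in $(2/3,1)$ if the dual is feasible, and any prescribed number in $(\sqrt{2/3},1)$ in general.

For feasible problems the second statement is within reach of standard short-step arguments. To our knowledge, the third statement and the iteration bound for infeasible problems are new. The third statement is asymptotic, and we do not bound the time of its onset. We claim no improvement in the worst-case complexity of linear programming itself.

The reason for the fast rate is that the iterates need not stay near the path. When the parameters fall by a constant factor, the iterates settle on a *weighted* path whose weights are determined by that factor. Errors relative to the weighted path contract by $2(1-\bar\alpha)/\bar\alpha$ in the feasible case, independently of $m$. Weighted paths are familiar from target-following methods [JRTV96], where the weights are chosen by the algorithm. Here they occur only in the analysis. A threshold of $2/3$ is also known for the step length of affine scaling [TsM95], [HaV93].

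Section 2 states the algorithm and §3 proves its convergence. Section 4 gives examples concerning sharpness. Section 5 treats two extensions proposed in [Tse93, §5].

Products, quotients, powers, and logarithms of vectors are taken componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm.

## 2. Algorithm description

Let $A$ be $n\times m$ and let $B$ be $l\times m$. As in [Tse93], consider

$$(\mathcal D)\qquad \text{minimize } -b^Tp\quad\text{subject to } t+A^Tp=c,\ \ Bt=d,\ \ t\ge0,$$

$$(\mathcal P)\qquad \text{minimize } c^Tx+d^Ty\quad\text{subject to } Ax=b,\ \ x+B^Ty\ge0.$$

The penalized problem is to minimize

$$f_{\epsilon,\gamma}(t,p)=\tfrac12\|t+A^Tp-c\|^2-\epsilon\gamma\sum_j\ln t_j-\epsilon b^Tp$$

subject to $Bt=d$ and $t>0$.

**Assumption A.**

(a) There is $(x,y)$ with $Ax=b$ and $x+B^Ty>0$.

(b) There is $t>0$ with $Bt=d$.

(c) $A$ has full row rank.

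Part (b) does not involve $c$, so $(\mathcal D)$ may be infeasible. By the Kuhn–Tucker conditions, (a) and (b) are necessary for the penalized problem to have a solution. Lemma 3.1 shows that they are sufficient.

Introduce the affine sets

$$\mathcal S=\{(s,x)\mid Ax=b,\ s=x+B^Ty\text{ for some }y\},$$

$$\mathcal T=\{(t,w)\mid Bt=d,\ w=t+A^Tp-c\text{ for some }p\}.$$

Their product $\mathcal Z=\mathcal S\times\mathcal T$ has dimension $2m$, and $(t,w)$ determines $p$. Any two points of $\mathcal Z$ satisfy

$$(s-s')^T(t-t')=(x-x')^T(w-w'),\tag{2.1}$$

because both sides equal $(x-x')^T(t-t')$.

Consider the Newton step for the penalized problem from $(t,p)$ to $(t^+,p^+)$. Put $w^+=t^++A^Tp^+-c$ and $x=w^+/\epsilon$, and write the multiplier of $Bt=d$ as $\epsilon y$. The Newton equations become

$$(s,x,t^+,w^+)\in\mathcal Z,\qquad \frac{st}{\gamma}+\frac{t^+}{t}=2e,\qquad w^+=\epsilon x.\tag{2.2}$$

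We call $(s,x,t^+,w^+)$ the *output* of the step. It does not depend on $p$. With $q=t^+/t-e$, we have

$$st^+=\gamma(e-q^2).\tag{2.3}$$

The step is *admissible* if $\|q\|_\infty<1$, which is equivalent to $s>0$ and $t^+>0$. It is *short* if $\|q\|\le1/4$.

The ratio $\omega=\epsilon/\gamma$ stays constant in the algorithm. Given an output $(s,x,t,w)$ obtained with parameters $(\epsilon,\gamma)$, define

$$\zeta=\min\{\|(s't/\gamma,\ \sqrt\omega\,x')\|\mid (s',x',t,w)\in\mathcal Z\}.\tag{2.4}$$

Computing $\zeta$ is one linear least squares problem. A *safe step* divides $\epsilon$ and $\gamma$ by $1+1/(16(\sqrt m+\zeta))$ and then takes a Newton step.

**QLPPF Algorithm with Trial Runs**

*Iteration 0.* Choose $\bar\alpha,\sigma\in(0,1)$. Choose $\epsilon^1,\gamma^1>0$ and $t^1>0$ with $Bt^1=d$ such that the Newton step is short. Take this step, and call its output and parameters the *anchor*.

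*Run.* Start from the anchor. For $i=1,2,\dots$, multiply $\epsilon$ and $\gamma$ by $\alpha_i=\max\{\bar\alpha,1-i\sigma\}$ and take a Newton step. Continue while the steps are admissible.

*Recovery.* If step $i$ of the run is not admissible, discard the run and take $i$ safe steps from the anchor. Make the last output the anchor and begin a new run.

*Note 1.* The retained steps form a sequence of Tseng's algorithm. We index them as he does, so that step $k$ uses $(\epsilon^k,\gamma^k)$ and produces $(t^{k+1},p^{k+1})$, and $\alpha^k=\gamma^{k+1}/\gamma^k$. Our iteration bound also counts the discarded steps.

*Note 2.* Under the hypotheses of [Tse93, Theorem 3.4], inequality (3.16) of that paper gives $\|q\|^2<\beta<1/\psi(\omega)\le1/16$ in its notation. Its first step is therefore short.

## 3. Global convergence

Assumption A is in force throughout this section. For $\gamma>0$ and a weight vector $\pi>0$, a *center* is a point of $\mathcal Z$ with

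$$s>0,\qquad t>0,\qquad st=\gamma\pi,\qquad w=\omega\gamma x.$$

By (2.3), the output of an admissible step with $\epsilon=\omega\gamma$ is a center with $\pi=e-q^2\le e$.

**Lemma 3.1.** *There is exactly one center for each $(\gamma,\pi)$, and it depends smoothly on $(\gamma,\pi)$. If $\pi,\pi'\ge\mu e>0$, then its $t$-part satisfies*

$$\|\ln t(\gamma,\pi)-\ln t(\gamma,\pi')\|\le\|\pi-\pi'\|/\mu.\tag{3.1}$$

*Proof.* Fix $\epsilon=\omega\gamma$. Consider the map $(s,x,t,w)\mapsto(st,\,w-\epsilon x)$ from the nonempty convex set $\mathcal Z\cap\{s,t>0\}$ to $(0,\infty)^m\times\Re^m$. A vector in the kernel of its derivative satisfies

$$-\sum_j(s_j/t_j)(\Delta t_j)^2=\Delta s^T\Delta t\ge\epsilon\|\Delta x\|^2$$

by (2.1), and so is zero. Thus the map is a local diffeomorphism.

For a fixed point $(s^0,x^0,t^0,w^0)$ of the domain, (2.1) gives

$$s^Tt^0+t^Ts^0+(x-x^0)^T(w-w^0)\le s^Tt+(s^0)^Tt^0.\tag{3.2}$$

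On the preimage of a compact set we have $w=\epsilon x+O(1)$. Hence (3.2) bounds $x,s,t$, and the lower bound on $st$ keeps $s$ and $t$ away from zero. The map is therefore proper. It is then a covering of a convex set by a connected one, hence a diffeomorphism. Smoothness in $(\gamma,\pi)$ follows from the implicit function theorem.

Now differentiate in a direction $\Delta\pi$ and put $a=\Delta t/t$. Then

$$0\le\Delta s^T\Delta t/\gamma=a^T\Delta\pi-\sum_j\pi_ja_j^2,$$

so $\|a\|\le\|\Delta\pi\|/\mu$. Integration gives (3.1). □

In particular, the output $t$ of a short step with parameters $(\omega\gamma,\gamma)$ satisfies

$$\|\ln t-\ln t(\gamma,e)\|\le\tfrac{16}{15}\|q\|^2\le\tfrac1{15}.\tag{3.3}$$

Let $w^*$ be the point of least norm in the polyhedron $\{w\mid(t,w)\in\mathcal T\text{ for some }t\ge0\}$. Thus $w^*=0$ exactly when $(\mathcal D)$ is feasible. Replacing $c$ by $c+w^*$ gives problems $(\mathcal D^*)$ and $(\mathcal P^*)$. Both are feasible, so both have optimal solutions.

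Let $(t^*,p^*)$ solve $(\mathcal D^*)$. Let $(x^*,y^*)$ solve $(\mathcal P^*)$ with $\|x^*\|$ least, and put

$$s^*=x^*+B^Ty^*,\qquad \nu=m+\omega\|x^*\|^2.$$

**Lemma 3.2.** *Consider a center with $\pi\le e$. Put $\epsilon=\omega\gamma$ and $Y=(\|w\|^2-\|w^*\|^2)/(2\epsilon\gamma)$. Then*

$$\frac{s^Tt^*+t^Ts^*}{\gamma}+Y\le\nu,\qquad Y\ge\frac{\|w-w^*\|^2}{2\epsilon\gamma}.\tag{3.4}$$

*Proof.* The second inequality follows from the projection property $(w^*)^T(w-w^*)\ge0$. Since $(s^*)^Tt^*=0$, (2.1) gives

$$s^Tt^*+t^Ts^*+(x-x^*)^T(w-w^*)\le s^Tt\le m\gamma.$$

Since $x=w/\epsilon$,

$$(x-x^*)^T(w-w^*)=\gamma Y+\frac{\|w-w^*\|^2}{2\epsilon}-(x^*)^T(w-w^*)\ge\gamma Y-\frac\epsilon2\|x^*\|^2.$$

Combining these proves the first inequality. □

### 3.1. Analyzing a Newton step

We estimate a Newton step by comparing its output with a point that nearly solves (2.2). This extends the least squares estimate of Roos and Vial [RoV92].

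**Lemma 3.3.** *For any $t>0$ and $\epsilon,\gamma>0$, system (2.2) has a unique solution. For every $(\tilde s,\tilde x,\tilde t,\tilde w)\in\mathcal Z$,*

$$\Big\|\frac{t^+-\tilde t}{t}\Big\|\le\Big\|\Big(\frac{\tilde st}{\gamma}+\frac{\tilde t}{t}-2e,\ \frac{\epsilon\tilde x-\tilde w}{\sqrt{\epsilon\gamma}}\Big)\Big\|.\tag{3.5}$$

*Proof.* By (2.1), the vectors

$$\Big(\frac{(\tilde s-s)t}{\gamma},\ \frac{\epsilon(\tilde x-x)}{\sqrt{\epsilon\gamma}}\Big),\qquad\Big(\frac{\tilde t-t^+}{t},\ \frac{w^+-\tilde w}{\sqrt{\epsilon\gamma}}\Big)$$

have nonnegative inner product. Neither is therefore longer than their sum, which is the vector on the right of (3.5). The same argument shows that the homogeneous form of the square system (2.2) has only the zero solution. □

**Lemma 3.4.** *Let $(s,x,t,w)$ be the output of a short step with parameters $(\epsilon,\gamma)=(\omega\gamma,\gamma)$. Let $1\le\beta\le1+1/(16(\sqrt m+\zeta))$. Then the step from $t$ with parameters $(\epsilon/\beta,\gamma/\beta)$ is short, and $t\le2t(\gamma/\beta,e)$.*

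*Proof.* Let $(s',x')$ attain (2.4). Apply Lemma 3.3 with

$$(\tilde s,\tilde x)=\beta(s,x)-(\beta-1)(s',x'),\qquad(\tilde t,\tilde w)=(t,w).$$

By (2.3), the vector on the right of (3.5) is

$$\big((\beta^2-1)e-\beta^2q^2-\beta(\beta-1)s't/\gamma,\ \ -(\beta-1)\sqrt\omega\,x'\big).$$

Since $\beta\le17/16$, the new relative step $q^+$ satisfies

$$\|q^+\|\le\beta^2\|q\|^2+(\beta^2-1)(\sqrt m+\zeta)\le\frac{(17/16)^2}{16}+\frac{33}{256}<\frac14.\tag{3.6}$$

Finally, $t\le\frac43t^+\le\frac43\exp(1/15)\,t(\gamma/\beta,e)$ by (3.3). □

Thus all safe steps are short. The next lemma treats steps that change many coordinates by a constant factor. The vector $r$ in it is the intended value of $t^+/t$.

**Lemma 3.5.** *Let $2/3<r_0\le1$, $\kappa=3-2/r_0$, and $r_0e\le r\le e$. Put $\tilde t=t(\gamma,\,r(2e-r))$. If $D=\|\ln(rt/\tilde t)\|\le1/12$, then the step from $t$ with parameters $(\omega\gamma,\gamma)$ is admissible, and*

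$$\|\ln(t^+/\tilde t)\|\le(1-\kappa)D+7D^2.$$

*Proof.* Put $a=rt/\tilde t-e$ and $\delta=\|a\|$, so that $\delta\le D+D^2\le1/11$. Apply Lemma 3.3 to the center whose $t$-part is $\tilde t$. The second block on the right of (3.5) vanishes. The first block is

$$(2e-r)(e+a)+\frac r{e+a}-2e=2(e-r)a+\frac{ra^2}{e+a}.$$

We have $t/\tilde t=(e+a)/r$ and $2(1-r_0)/r_0=1-\kappa$. Hence $\delta^+=\|t^+/\tilde t-e\|$ satisfies

$$\delta^+\le\frac{1+\delta}{r_0}\Big(2(1-r_0)\delta+\frac{\delta^2}{1-\delta}\Big)\le(1-\kappa)\delta+3\delta^2\le(1-\kappa)D+4.6D^2.$$

In particular $\delta^+\le1.4D$. So $t^+>0$, and

$$\|\ln(t^+/\tilde t)\|\le\delta^++(\delta^+)^2\le(1-\kappa)D+7D^2.$$

Also $t_j^+/t_j\le(1+\delta^+)/(1-\delta)<2$ for all $j$. □

### 3.2. Bounds

If $(\mathcal D)$ is infeasible, then $x=w/\epsilon$ diverges, so the current multiplier gives no useful bound on $\zeta$. We bound $\zeta$ on average along the path instead.

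**Lemma 3.6.** *For $L\ge1$, at most $1+175\sqrt\nu L$ consecutive safe steps are needed to reduce $\gamma$ by a factor $\exp(L)$.*

*Proof.* Parametrize the centers with $\pi=e$ by $\tau=\ln\gamma$, and let a dot denote $d/d\tau$. Put

$$v=\dot t/t,\qquad V^2=\|v\|^2+\omega\|x+\dot x\|^2.$$

Then $\dot s/s=e-v$ and $\dot w=\epsilon(x+\dot x)$. By (2.1), $\dot s^T\dot t=\dot x^T\dot w$, which rearranges to

$$V^2=e^Tv+\frac{w^T\dot w}{\epsilon\gamma}=e^Tv+\dot Y+2Y.$$

As $e^Tv\le(m+V^2)/2$, we get $V^2\le m+2\dot Y+4Y$. Lemma 3.2 gives $0\le Y\le\nu$. On an interval of length $L$, therefore,

$$\int V^2\,d\tau\le7\nu L,\qquad\int V\,d\tau\le\sqrt{7\nu}\,L.$$

Consider a safe step from a point $\hat t$ with parameter $\hat\gamma$. It traverses a $\tau$-interval of length at least $1/(17(\sqrt m+\zeta))$. For every $\tau$ in this interval, $\exp(\tau)\le\hat\gamma$, and $\hat t\le2t(\exp(\tau),e)$ by Lemma 3.4. Insert $(s+\dot s,\,x+\dot x)\in\mathcal S$ in (2.4). Since $(s+\dot s)t/\gamma=2e-v$ on the path, we obtain $\zeta\le4\sqrt m+2V(\tau)$.

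The integral of $5\sqrt m+2V$ over each step is thus at least $1/17$. Hence at most $17(5+2\sqrt7)\sqrt\nu L\le175\sqrt\nu L$ steps fit in an interval of length $L$. □

Put $\bar\chi=1$ if $(\mathcal D)$ is feasible, and $\bar\chi=2$ otherwise.

**Lemma 3.7.** *There is $\chi\in[0,\bar\chi]^m$ such that*

$$\Lambda(\gamma,\pi)=\ln t(\gamma,\pi)-(\ln\gamma)\chi$$

*converges to a finite limit $\Lambda(0,\pi)$ as $\gamma\downarrow0$, uniformly for $\pi\in[8/9,1]^m$.*

*Proof.* For fixed $\pi$, the function $\gamma\mapsto t_j(\gamma,\pi)$ is positive and semialgebraic. Every such function is asymptotic at zero to $C\gamma^{\chi_j}$ for some $C>0$ and rational $\chi_j$ (see [DrM96]). By (3.1), $\chi$ does not depend on $\pi$, and the functions $\Lambda(\gamma,\cdot)$ have the common Lipschitz constant $9/8$. Pointwise convergence is therefore uniform.

It remains to bound $\chi$. Take $\pi=e$ and the point $(s^0,x^0,t^0,w^0)$ of (3.2). By (2.1),

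$$(s^0-s^*)^T(t-t^*)=(x^0-x^*)^T(w-w^*),$$

$$(s-s^*)^T(t^0-t^*)=(x-x^*)^T(w^0-w^*).$$

With (3.4), the first identity gives $t=O(1)$, so $\chi\ge0$. The second gives $s=O(1+\|x\|)$. Also by (3.4), $x=w^*/\epsilon+O(1)$. Thus $s=O(\gamma^{1-\bar\chi})$, and $t=\gamma e/s$ gives $\chi_j\le\bar\chi$. □

### 3.3. Main convergence result

**Theorem 3.8.** *Let Assumption A hold, and suppose that the first Newton step is short. Put $\omega=\epsilon^1/\gamma^1$ and $\nu=m+\omega\|x^*\|^2$. The algorithm of §2 has the following properties.*

(a) *The output of every admissible step with parameter $\gamma$ satisfies*

$$\|t+A^Tp-c-w^*\|\le\sqrt{2\nu\omega}\,\gamma,\qquad|b^Tp-b^Tp^*|\le3\nu\gamma.$$

*The point $(t,p)$ is within $O(\gamma)$ of the optimal set of $(\mathcal D^*)$. The point $(x,y)$ is strictly feasible for $(\mathcal P)$ and, if $(\mathcal D)$ is feasible, is within $O(\gamma)$ of the optimal set of $(\mathcal P)$. The constants in these distance estimates depend on the data and on $\omega$.*

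(b) *For every $L\ge1$, an admissible step with $\gamma\le\gamma^1\exp(-L)$ occurs within*

$$350\sqrt\nu\,L+\frac L{1-\bar\alpha}+\frac1\sigma+4$$

*Newton steps, including discarded steps.*

(c) *Suppose that $\bar\alpha>2/3$ if $(\mathcal D)$ is feasible, and that $\bar\alpha>\sqrt{2/3}$ otherwise. Put $\kappa=3-2/\bar\alpha^{\bar\chi}$ and let $\sigma\le\kappa^2/(500\sqrt m)$. Then only finitely many runs are discarded, so $\alpha^k=\bar\alpha$ for all large $k$ and the errors in (a) are $O(\bar\alpha^k)$. Moreover, each ratio $t_j^{k+1}/(\gamma^k)^{\chi_j}$ has a finite positive limit, and $(t^k,p^k)$ converges to an optimal solution of $(\mathcal D^*)$.*

For example, $\bar\alpha=0.9$ and $\sigma=1/(2000\sqrt m)$ satisfy the conditions of (c) whether or not $(\mathcal D)$ is feasible.

*Proof.* (a) The first estimate follows from (3.4). So does the second, because

$$b^T(p-p^*)=(x^*)^T(w-w^*)-t^Ts^*.$$

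The optimal set of $(\mathcal D^*)$ is defined by its constraints together with $t^Ts^*=0$. When $w^*=0$, the optimal set of $(\mathcal P)$ is defined by its constraints together with $s^Tt^*=0$. By Hoffman's theorem [Hof52], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Now apply (3.4).

(b) The safe steps form one consecutive sequence, so Lemma 3.6 bounds their number up to the time in question. Each run before the last is followed by as many safe steps as it has steps. The last run has at most $1/\sigma+L/(1-\bar\alpha)+1$ steps up to that time. Adding the initial step gives the bound.

(c) Define

$$\vartheta(\gamma)=\sup\{\|\Lambda(\gamma',\pi)-\Lambda(0,\pi)\|\mid0<\gamma'\le\gamma,\ \pi\in[8/9,1]^m\}.$$

By Lemma 3.7, $\vartheta(\gamma)\to0$ as $\gamma\downarrow0$. We show that a run is never discarded if the parameter $\gamma_0$ of its anchor satisfies $\vartheta(\gamma_0)\le\kappa^2/2000$. This proves the first assertion, since infinitely many discarded runs would drive the anchor's parameter to zero by Lemma 3.6.

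Let $\gamma_i$ and $t^{(i)}$ be the parameter and output of step $i$ of such a run. Let $t^{(0)}$ be the anchor and put $\alpha_0=1$. Define

$$r^{(i)}_j=\alpha_i^{\chi_j},\qquad\pi^{(i)}=r^{(i)}(2e-r^{(i)}),\qquad\tilde t^{(i)}=t(\gamma_i,\pi^{(i)}),\qquad\kappa_i=3-2/\alpha_i^{\bar\chi}.$$

Then $2/3<\alpha_i^{\bar\chi}\le r^{(i)}_j\le1$, $\pi^{(i)}\in[8/9,1]^m$, and $\kappa\le\kappa_i\le1$. In one step, $\alpha_i^{\bar\chi}$ and each $r_j^{(i)}$ change by at most $2\sigma$. Therefore

$$\|\pi^{(i)}-\pi^{(i-1)}\|\le\tfrac43\sqrt m\,\sigma,\qquad\kappa_{i-1}-\kappa_i\le9\sigma.\tag{3.7}$$

We prove by induction that the steps are admissible and that

$$E_i=\|\ln(t^{(i)}/\tilde t^{(i)})\|\le\kappa_i/13.$$

For $i=0$ this follows from (3.3). Suppose it holds for $i-1$, and put $D_i=\|\ln(r^{(i)}t^{(i-1)}/\tilde t^{(i)})\|$. Since $\gamma_i=\alpha_i\gamma_{i-1}$,

$$\ln(r^{(i)}\tilde t^{(i-1)}/\tilde t^{(i)})=\Lambda(\gamma_{i-1},\pi^{(i-1)})-\Lambda(\gamma_i,\pi^{(i)}).$$

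Hence, by (3.1),

$$D_i\le E_{i-1}+\tfrac98\|\pi^{(i)}-\pi^{(i-1)}\|+2\vartheta(\gamma_{i-1}).\tag{3.8}$$

Using (3.7) and the bounds on $\sigma$ and $\vartheta$, we get

$$D_i\le\frac{\kappa_i}{13}+\frac52\sqrt m\,\sigma+\frac{\kappa^2}{1000}\le\frac{\kappa_i}{13}\Big(1+\frac{\kappa_i}{12}\Big)\le\frac{\kappa_i}{12}.$$

Lemma 3.5, with $r_0=\alpha_i^{\bar\chi}$, shows that step $i$ is admissible and that

$$E_i\le(1-5\kappa_i/12)D_i\le\kappa_i/13.\tag{3.9}$$

This completes the induction.

For large $i$ the weights $\pi^{(i)}$ are constant. Then (3.8) and (3.9) give

$$E_i\le(1-5\kappa/12)\big(E_{i-1}+2\vartheta(\gamma_{i-1})\big),$$

so $E_i\to0$. Lemma 3.7 now gives the asserted limits of the ratios. Since $\chi\ge0$, the sequence $t^k$ converges. By (a) and Assumption A(c), $p^k$ also converges, and the limit is optimal. □

### 3.4. Algorithm initialization

For general $B$, a short first step can be obtained by applying the damped Newton method of [NeN94] to $f_{\epsilon,\gamma}/(\epsilon\gamma)$, because $\|q\|$ is at most the Newton decrement. When all equality constraints are penalized, undamped steps suffice from any positive point. The parameters are then increased for a while.

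Let $B=0$ and $d=0$. Given $t>0$ and $\omega>0$, set $\gamma=\gamma_0=8(\|c\|+\|t\|)/\sqrt\omega$ and $\lambda=1$. Repeat the following.

1. Put $\varrho=2\lambda/(\lambda+1)$. Compute the Newton step from $t$ with parameters $(\omega\varrho\gamma,\ (\lambda+1)\gamma/2)$, and put $h=t^+/(\varrho t)-e$.
2. If $\|h\|>1/4$, reject the step and double $\lambda$.
3. If $\|h\|\le1/4$ and $\lambda>1$, replace $(t,\gamma,\lambda)$ by $(t^+,\varrho\gamma,\lambda/2)$.
4. If $\|h\|\le1/4$ and $\lambda=1$, stop. This step is short and its parameters have ratio $\omega$.

**Proposition 3.9.** *Let $x^0>0$ satisfy $Ax^0=b$. The procedure, which does not use $x^0$, stops after*

$$O\Big(1+\omega\|x^0\|^2+\sum_j\max\Big\{0,\ \ln\frac{\gamma_0}{x_j^0t_j}\Big\}\Big)$$

*Newton steps. Here $t$ is the starting point and the constant is absolute.*

*Proof.* Let $P$ be the orthogonal projection onto the null space of $A$. Define

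$$\Phi(u,\hat c)=\frac{\|P(u-\hat c-\omega x^0)\|^2}{2\omega}+\sum_j\big(x_j^0u_j-1-\ln(x_j^0u_j)\big)\ge0.$$

For a given trial put $u=t/\gamma$, $\hat c=c/(\varrho\gamma)$, and $u^+=t^+/(\varrho\gamma)=u(e+h)$. Since $s=x$, system (2.2) gives

$$ux=e-\lambda h,\qquad x=x^0+P(u^+-\hat c-\omega x^0)/\omega.\tag{3.10}$$

Thus $x$ is the gradient at $u^+$ of the convex nonlogarithmic part of $\Phi$. In case 3 it follows that

$$\Phi(u^+,\hat c)-\Phi(u,\hat c)\le-\lambda\|h\|^2+\sum_j\big(h_j-\ln(1+h_j)\big)\le-\tfrac12\lambda\|h\|^2.\tag{3.11}$$

With $R=\mathrm{Diag}(u)P/\sqrt\omega$, equations (3.10) read

$$(\lambda I+RR^T)h=g+R\hat c/\sqrt\omega,$$

where $g$ is independent of $\lambda$ and $\hat c$. So $h\to0$ as $\lambda\to\infty$, and every string of rejections ends.

All values of $\hat c$ lie on the segment from $0$ to $c/\gamma_0$, whose length is at most $\sqrt\omega/8$. Also $\|(\lambda I+RR^T)^{-1}R\|\le1/2$. Changing $\hat c$ thus moves $h$ by at most $1/16$, while doubling $\lambda$ at most halves $\|h\|$. A step accepted after $j\ge1$ consecutive rejections therefore has $\|h\|\ge3/32$ and $\lambda\ge2^j\ge2j$. By (3.11), it lowers $\Phi$ by at least $j(3/32)^2$.

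The function $\sqrt{2\Phi}$ is Lipschitz in $\hat c$ with constant $1/\sqrt\omega$. Over the accepted steps, $\hat c$ moves monotonically along its segment, so these changes raise $\sqrt{2\Phi}$ by at most $1/8$ in total. The decreases (3.11) consequently sum to $O(1+\Phi_0)$, where $\Phi_0=\Phi(t/\gamma_0,c/\gamma_0)$ at the starting point.

This bounds the number of rejections. Case 3 occurs no more often than case 2, since $\lambda$ starts at $1$ and never falls below it. Finally, the choice of $\gamma_0$ bounds $\Phi_0$ by the stated expression. □

If a common upper bound $U$ on $\|x^0\|$ and $\|x^*\|$ is known, one may take $\omega=m/U^2$. Then $\nu\le2m$, and $U$ enters the total count only through its logarithm.

## 4. Examples

We first show that the thresholds in Theorem 3.8(c) cannot be lowered. Take $B=0$, $d=0$, $b=1$, and either

$$\text{(i) } A=(1),\ c=0,\qquad\text{or}\qquad\text{(ii) } A=(1\ \ 0),\ c=(0,-1)^T.$$

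Both problems satisfy Assumption A. Problem (i) is feasible and has $\chi_1=1$. Problem (ii) is dual infeasible and has $\chi_2=2$.

**Proposition 4.1.** *Fix $\epsilon^1,\gamma^1$ and factors $\alpha^k\to\bar\alpha>0$. Suppose that $\bar\alpha<2/3$ in case (i), or that $\bar\alpha<\sqrt{2/3}$ in case (ii). Then $t_m^k/(\gamma^k)^{\chi_m}$ has a finite positive limit for at most countably many values of $t_m^1$.*

*Proof.* Put $u^k=t_1^k/\gamma^k$ in case (i), and $u^k=t_2^k/(\epsilon^k\gamma^k)$ in case (ii). System (2.2) gives, respectively,

$$u^{k+1}=\frac{u^k(2-u^k)}{\alpha^k},\qquad u^{k+1}=\frac{u^k(2-u^k)}{(\alpha^k)^2\,(1+\epsilon^k\gamma^k(u^k)^2)}.$$

A positive limit must equal $2-r$, where $r=\bar\alpha^{\chi_m}<2/3$. At that point the limiting map has derivative $-2(1-r)/r<-1$. So for large $k$ the maps expand distances by a fixed factor greater than one on a fixed neighborhood of $2-r$. Any two orbits converging to $2-r$ must therefore eventually coincide. Since each map is at most two-to-one, only countably many starting values have this property. □

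This proposition concerns the regular convergence asserted in Theorem 3.8(c). It does not exclude oscillating convergence at a smaller factor.

Next we show that the exponent of $\nu$ in Theorem 3.8(b) is optimal, even if an extra factor polynomial in $m$ is allowed. The example uses the sawtooth expansion of a parabola [Yar17], in the spirit of the compact polyhedral approximations of [BeN01].

**Proposition 4.2.** *For each $N\ge5$ there are a feasible problem satisfying Assumption A and parameters $\epsilon^1,\gamma^1$, with $m=3N+2$ and $4^N\le\nu\le7\cdot4^N$, having the following property. For any start and any factors $\alpha^k\in(0,1)$, a sequence of admissible QLPPF steps needs at least $\sqrt{\nu/m}/37$ steps to reduce $\gamma$ by a factor $16$.*

*Proof.* Let $K$ be the polytope

$$0\le z_0\le1,\qquad0\le z_i\le\min\{2z_{i-1},\,2-2z_{i-1}\}\quad(1\le i\le N).$$

Let $t$ list its $3N+2$ slacks, with $t_1=z_0$, and let $Bt=d$ express the affine relations among them. The function

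$$g=(1-z_0)-\sum_{i=1}^N4^{-i}z_i$$

is a linear form in $t_2,\dots,t_m$. Let $b$ be its coefficient vector, let $A$ be the identity without its first row, and let $c=0$. Then $(\mathcal D)$ minimizes $g$ over $K$ subject to $z_0=0$. Assumption A holds because $K$ is bounded and has an interior point.

Put $\phi(z)=z(1-z)$. The function $z+\phi(z)$ increases on $[0,1]$, so $4\phi(z_{i-1})\ge z_i+\phi(z_i)$ on $K$, with equality when $z_i$ is at its upper bound. Summation gives

$$(1-z_0)^2\le\min_{z_1,\dots,z_N}g\le(1-z_0)^2+4^{-N}.\tag{4.1}$$

In particular, $z=0$ minimizes $g+2z_0$ over $K$, so $x=(2,b)$ is an optimal multiplier. Hence $1\le\|x^*\|^2\le6$. Take $\epsilon^1=1$ and $\gamma^1=4^{-N}$, which gives the stated range for $\nu$.

Let $(s,x,t,w)$ be an admissible output and let $t^+$ be the next one. Then $s^Tt\le m\gamma$, and $s^Tt^+\le2m\gamma$ because $t^+<2t$. On $K$, the linear form defined by $s$ is nonnegative and differs from $g+x_1z_0$ by a constant. By (4.1), both $z_0$ and $z_0^+$ minimize $(1-z)^2+x_1z$ over $[0,1]$ to within $\Delta^2=3m\,4^{-N}$. Both lie within $\Delta$ of its minimizer, so $|z_0^+-z_0|\le2\Delta$.

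At the first output $x_1=z_0$, so the minimizer is $1-z_0/2$. As $\Delta\le1/4$, this gives $z_0\ge1/2$. Once $\gamma\le\gamma^1/16$, Lemma 3.2 gives $z_0=w_1\le\sqrt{14}/16<1/4$. At least $1/(8\Delta)\ge\sqrt{\nu/m}/37$ steps are needed. □

## 5. Some extensions

Tseng [Tse93, §5] suggested decreasing $\epsilon$ and $\gamma$ at different rates. We show that this freedom gives superlinear convergence with undamped steps. The alternation of long and centering steps is analogous to the affine scaling scheme of Tsuchiya and Monteiro [TsM96].

Given $(t,\gamma)$ with $\gamma<1$, put $\eta=\gamma^{1/4}$. A *cycle* consists of a Newton step with parameters $(\omega\eta\gamma,\ \gamma/(2-\eta))$, followed by one with parameters $(\omega\eta\gamma,\ \eta\gamma)$.

**Theorem 5.1.** *Let Assumption A hold, let $(\mathcal D)$ be feasible, and fix $\omega>0$. There is $\bar\gamma>0$ such that, if $\gamma\le\bar\gamma$ and $\|\ln t-\ln t(\gamma,e)\|\le\gamma$, then both steps of the cycle are admissible and its output satisfies the same condition with $\gamma^{5/4}$ in place of $\gamma$. The error bounds of Theorem 3.8(a) hold at the end of each cycle, and so tend to zero with order $5/4$.*

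*Proof.* Write $s(\gamma),x(\gamma),t(\gamma),w(\gamma)$ for the center with $\pi=e$. A solvable linear program has a strictly complementary optimal pair [GoT56]. Let $\hat s,\hat t$ be one, let $J$ be the support of $\hat s$, and let $\bar J$ be its complement.

The proof of Lemma 3.2 applies to this pair and gives $t_J(\gamma)=O(\gamma)$ and $s_{\bar J}(\gamma)=O(\gamma)$. By the proof of Lemma 3.7, $s(\gamma)$ and $t(\gamma)$ are bounded. Thus $s_J(\gamma)$ and $t_{\bar J}(\gamma)$ are bounded above and away from zero.

Let $\gamma'\le\gamma$, and let $\Delta$ denote the value at $\gamma$ minus the value at $\gamma'$. Since $\Delta s_{\bar J}=O(\gamma)$, there is a direction $(h,g)$ of $\mathcal S$ with $h_{\bar J}=0$ and $(h,g)=(\Delta s,\Delta x)+O(\gamma)$. As $h^T\hat t=0$, (2.1) gives $\sum_Jh_j/s_j=\omega g^Tx$ at both centers. Subtracting,

$$\sum_{j\in J}\frac{h_j\,\Delta s_j}{s_j(\gamma)s_j(\gamma')}+\omega g^T\Delta x=0.$$

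It follows that $(\Delta s_J,\Delta x)=O(\gamma)$.

Similarly, since $(\Delta t_J,\Delta w)=O(\gamma)$, there is a direction $(h,0)$ of $\mathcal T$ with $h_J=0$ and $h=\Delta t+O(\gamma)$. As $h^T\hat s=0$, we have $\sum_{\bar J}h_j/t_j=0$ at both centers. Subtracting gives $\Delta t_{\bar J}=O(\gamma)$. Thus $\chi$ is the indicator vector of $J$, and

$$\frac{t_j(\gamma')}{t_j(\gamma)}=\Big(\frac{\gamma'}{\gamma}\Big)^{\chi_j}(1+O(\gamma)),\qquad x(\gamma')-x(\gamma)=O(\gamma).\tag{5.1}$$

Apply Lemma 3.3 to the first step. Take $(\tilde s,\tilde x)$ from the center at $\gamma/(2-\eta)$, and $(\tilde t,\tilde w)$ from the center at $\eta\gamma$. Since $(2-\eta)^{\chi_j}+\eta^{\chi_j}=2$ for $\chi_j\in\{0,1\}$, (5.1) makes both blocks on the right of (3.5) of size $O(\gamma)$. Hence

$$\|t^+/t(\eta\gamma)-e\|=O(\gamma/\eta)=O(\gamma^{3/4}),$$

and the step is admissible for small $\gamma$. Lemma 3.5, with $r=e$ and $r_0=1$, shows that the second step is admissible and leaves an error $O(\gamma^{3/2})$. This is at most $\gamma^{5/4}$ for small $\gamma$. The output is a center with $\pi\le e$, so the proof of Theorem 3.8(a) applies to it. □

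By (3.3) and (3.6), repeating the Newton step at an anchor with fixed parameters achieves the required proximity in $O(\log\log(1/\gamma))$ steps.

Tseng also asked whether his results extend to positive semidefinite linear complementarity problems, in the manner of [Tse92]. Let $M$ satisfy $h^TMh\ge0$ for all $h$, without assuming symmetry. Replace $\mathcal Z$ by

$$\mathcal Z_M=\{(s,x,t,w)\mid(s-Mt,\,x)\in\mathcal S,\ (t,w)\in\mathcal T\}.$$

A *solution* is a point of $\mathcal Z_M$ with $s,t\ge0$, $s^Tt=0$, and $w=0$. For $A=I$, $B=0$, and $d=0$, this is the standard problem with $s=Mt+b$. Define the algorithm by (2.2) and (2.4) with $\mathcal Z_M$ in place of $\mathcal Z$.

**Theorem 5.2.** *Suppose that $A$ has full row rank, $\mathcal Z_M$ contains a point with $s,t>0$, a solution $(s^*,x^*,t^*,0)$ exists, and the first step is short. Put $\nu=m+\omega\|x^*\|^2$. Then every admissible output satisfies*

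$$s^Tt\le m\gamma,\qquad\|w\|\le\sqrt{2\nu\omega}\,\gamma.$$

*Parts (b) and (c) of Theorem 3.8 hold with $\bar\chi=1$ and threshold $2/3$, the limit of $t^k$ being the $t$-part of a solution. Strict complementarity is not required.*

*Proof.* The set $\mathcal Z_M$ has dimension $2m$, and (2.1) holds on it with $\ge$ in place of equality. The proofs of Lemmas 3.1–3.5 use only this inequality, so they remain valid with $w^*=0$. This gives the two estimates.

Inserting the current $(s,x)$ in (2.4) gives $\zeta^2\le m+2Y\le3\nu$. Each safe step thus lowers $\ln\gamma$ by at least $1/(17(1+\sqrt3)\sqrt\nu)$, which gives Lemma 3.6.

By (3.4), $x$ is bounded along the path, so (3.2) bounds $s$ and $t$ as $\gamma\downarrow0$. Hence Lemma 3.7 holds with $\chi\in[0,1]^m$. The proofs of Theorem 3.8(b) and (c) now apply. The outputs are bounded for the same reason, and the two estimates show that each of their limit points is a solution. □
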